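# On the Window Size Needed for Equivalence Between Temporal and Static Graph Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines when a temporal graph network that carries only node states through time is as expressive as a static network run on full edge histories. Gao and Ribeiro showed that the first design, *time-and-graph*, is strictly weaker than the second, *time-then-graph*, when both use 1-Weisfeiler-Leman (1-WL) GNNs. We let each stage of time-and-graph read a window of snapshots, and we allow GNNs from any level of the WL hierarchy. On $n$ nodes, the two designs are equally expressive if and only if every set of at most $\rho$ snapshots lies in a common window. The threshold $\rho$ does not depend on the number of snapshots. It equals (a) $\lceil\log_2 n\rceil$ for 1-WL GNNs, (b) $(1-o(1))n$ for $k$-WL GNNs with fixed $k\ge2$, and (c) $\lfloor n/2\rfloor$ for most expressive GNNs when $n\ge96$. In particular, the separation persists for most expressive GNNs, where the two designs had been claimed to be equivalent.

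## 1. Introduction

An equivariant representation of a temporal graph has to combine information across nodes and across time. *Graph-then-time* models embed each snapshot separately and run a sequence model at each node. *Time-and-graph* models pass node states from one snapshot's GNN to the next. *Time-then-graph* models first encode the history of every node and edge, and then apply one static GNN.

Gao and Ribeiro (2022, Theorem 3.5) proved that these three families have strictly increasing expressivity when the GNNs have 1-WL power. Later work strengthened and varied this comparison (Section 4), but did not measure the gap. A time-and-graph model could use a stronger GNN, revisit old snapshots, or read several snapshots together. We ask which of these resources closes the gap, and how much of it is needed.

**Contributions.**

1. For every level of the WL hierarchy, we give a necessary and sufficient condition for time-and-graph to equal time-then-graph. We determine the threshold in this condition exactly for 1-WL, asymptotically for each fixed $k\ge2$, and exactly for most expressive GNNs once $n\ge96$ (Theorem 3.3).
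2. At aggregated degree $\Delta$, matching 1-WL time-then-graph requires windows of exactly $\lfloor\log_2\Delta\rfloor+1$ snapshots, however strong the GNN is (Theorem 3.4). Graph-then-time needs windows of linear size even to match ordinary 1-WL time-and-graph (Theorem 3.5).
3. Both strict inequalities of Gao and Ribeiro therefore hold at every level, including most expressive GNNs (Corollary 3.6). This corrects the equivalence in their Theorem 3.6.

## 2. Time-and-graph and Time-then-graph with Windows

**Background.** We begin with the inputs and the static components.

**Definition 2.1 (Temporal graph).** A temporal graph $G$ on $n\ge2$ nodes has node attributes $X_{i,t}\in\mathbb R^p$ and edge attributes $A_{i,j,t}\in\mathbb R^p$ for $t\in[T]$. Edges may be directed, a zero attribute means no edge, and $A_{i,i,t}=0$. For $S\subseteq[T]$, the static graph $G_S=(X_S,A_S)$ has as attributes the tuples of values at the times in $S$. The *aggregated degree* is the maximum out-degree of $G_{[T]}$.

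**Definition 2.2 ($k$-WL equivalence).** For nodes $x,y$ of two static graphs, $x\equiv_k y$ has the following meaning.

- For $k=1$, they get the same color in every round of the refinement $c'(i)=\big(c(i),\{\!\{(A_{ij},c(j)):A_{ij}\ne0\}\!\}\big)$, started from the node attributes.
- For $2\le k<\infty$, they satisfy the same formulas of the $(k+1)$-variable counting logic $C^{k+1}$.
- For $k=\infty$, some isomorphism maps $x$ to $y$.

For $2\le k<\infty$ this is equivalence under the folklore $k$-WL test (Cai et al., 1992). It holds exactly when Duplicator wins the bijective $(k+1)$-pebble game started at $(x,y)$ (Hella, 1996). In each round Spoiler lifts a pebble pair, Duplicator chooses a bijection between the node sets, and Spoiler places the pair on a node and its image. Duplicator must keep the pebbled map a partial isomorphism.

The relation $\equiv_k$ gets finer as $k$ grows. It does not change if each node's $\equiv_k$-class is appended to its attributes.

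A *$k$-WL GNN* is any assignment of vectors to nodes that is constant on $\equiv_k$-classes. This is the usual idealization of the architectures of Xu et al. (2019), Maron et al. (2019) and Murphy et al. (2019). The case $k=\infty$ is the most expressive equivariant GNN, written GNN$^+$.

**Time-and-graph.** The family time-and-$k$WL of Gao and Ribeiro starts from $H_0=0$ and computes
$$H_t=\mathrm{Cell}\big(\mathrm{GNN}_{\rm in}(X_t,A_t),\ \mathrm{GNN}_{\rm rc}(H_{t-1},A_t)\big),$$
where Cell acts on each node separately.

Now let $\mathcal W$ be a nonempty family of subsets of $[T]$, called *windows*. A model in time-and-$k$WL$[\mathcal W]$ chooses any finite sequence $W_1,\dots,W_L\in\mathcal W$ and any $k$-WL GNNs, and outputs $H_L$, where
$$H_0=0,\qquad H_l=\mathrm{GNN}_l\big([X_{W_l}\,\Vert\,H_{l-1}],\ A_{W_l}\big).$$
Windows may repeat and may come in any order. The original family is contained in the one with singleton windows.

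**Graph-then-time.** The family $k$WL-then-time is the special case of time-and-$k$WL in which $\mathrm{GNN}_{\rm rc}$ returns $H_{t-1}$. A model in $k$WL-then-time$[\mathcal W]$ applies a $k$-WL GNN to each $G_W$ independently. It then combines the outputs at each node by an arbitrary function.

**Time-then-graph.** With injective sequence encoders, a model in time-then-$k$WL is a $k$-WL GNN applied to $G_{[T]}$.

## 3. Expressivity of Windowed Temporal Graph Representations

**Definition 3.1 (Levels of expressivity).** Write $\mathcal F\preceq\mathcal F'$ if any two nodes of temporal graphs that are separated by some model in $\mathcal F$ are also separated by some model in $\mathcal F'$. Write $\mathcal F\simeq\mathcal F'$ if the converse also holds, and $\mathcal F\prec\mathcal F'$ if it does not.

Our families are closed under concatenation, so on a finite domain a single model makes all of its family's separations. There, $\prec$ implies a strictly larger identifiable set in the sense of Gao and Ribeiro.

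**Definition 3.2 (Covering).** The family $\mathcal W$ is *$r$-covering* if every subset of $[T]$ with at most $r$ elements is contained in a window.

**Theorem 3.3 (Window threshold).** *For $n\ge2$ and $1\le k\le\infty$ there is an integer $\rho_k(n)$ such that, for all $T$, $p$ and $\mathcal W$,*
$$\text{time-and-}k\text{WL}[\mathcal W]\ \simeq\ \text{time-then-}k\text{WL}$$
*if $\mathcal W$ is $\rho_k(n)$-covering, and $\prec$ holds otherwise. Moreover:*

*(a) $\rho_1(n)=\lceil\log_2n\rceil$.*

*(b) For $2\le k<\infty$ we have $\lfloor n/2\rfloor\le\rho_k(n)\le n$. For each fixed such $k$, $\rho_k(n)=(1-o(1))\,n$.*

*(c) $\rho_\infty(n)=\lfloor n/2\rfloor$ for $n\ge96$, and $\lfloor n/2\rfloor\le\rho_\infty(n)\le\lfloor n/2\rfloor+1$ for all $n$.*

The threshold is not monotone in $k$. This is possible because each family is compared with its own time-then-graph counterpart.

Appendix A.1 identifies $\rho_k(n)$ as the largest number of snapshots in a minimal counterexample. Part (a) then reduces to recovering a multiset from its marginals (Appendix A.2). The lower bounds in (b) and (c) come from the tasks of Section 5 (Appendix A.3). For the upper bounds, a minimal counterexample yields an irredundant family of coherent algebras, and we bound the size of such families (Appendices A.4 and A.5).

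**Theorem 3.4 (Stronger GNNs do not replace wider windows).** *Let $1\le\Delta\le n/2$ and $1\le k\le\infty$. On temporal graphs of aggregated degree at most $\Delta$,*
$$\text{time-then-1WL}\ \preceq\ \text{time-and-}k\text{WL}[\mathcal W]$$
*holds if and only if $\mathcal W$ is $(\lfloor\log_2\Delta\rfloor+1)$-covering.*

The proof is in Appendix A.2. For $\Delta\ge2$, sliding windows shorter than $T$ never suffice, since none of them contains both the first and the last time.

**Theorem 3.5 (Graph-then-time needs linear windows).** *If $\mathcal W$ is not $\lfloor n/2\rfloor$-covering, then*
$$\text{time-and-1WL}\ \not\preceq\ \text{GNN}^+\text{-then-time}[\mathcal W].$$
*If $\mathcal W$ is $2n$-covering and $2\le k\le\infty$, then $k$WL-then-time$[\mathcal W]\simeq$ time-then-$k$WL.*

The proof is in Appendix A.6. Singleton windows are not 2-covering when $T\ge2$. Theorem 3.5 and Theorem 3.4 with $\Delta=2$ therefore make both of the following inclusions strict.

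**Corollary 3.6 (Temporal $k$-WL expressivity).** *For $n\ge4$, $T\ge2$ and every $1\le k\le\infty$,*
$$k\text{WL-then-time}\ \prec\ \text{time-and-}k\text{WL}\ \prec\ \text{time-then-}k\text{WL}.$$

The case $k=1$ is Theorem 3.5 of Gao and Ribeiro. The case $k=\infty$ contradicts the last equality in their Theorem 3.6. Their argument encodes the isomorphism type of each snapshot, but these types do not determine how the snapshots are aligned.

## 4. Related Work

**Time-and-graph and time-then-graph.** The frameworks, and the simulation of time-and-graph by time-then-graph, are due to Gao and Ribeiro (2022). The closest later work is Chen and Wang (2023). They show that the separation survives global readouts, and they recover time-then-graph by adding auxiliary nodes for each edge. Their four-node example is the two-snapshot case of DynParity below. For $k=1$, singleton windows with repetition correspond to the relational WL test of Barceló et al. (2022).

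**Other temporal expressivity results.** Souza et al. (2022) and Wałęga and Rawson (2025) give WL characterizations of temporal message passing. Sälzer et al. (2025) compare temporal architectures through product logics. Sandfelder et al. (2026) study a temporal $k$-WL hierarchy for motif features. We know of no earlier threshold for the number of snapshots read jointly.

**Algebraic bounds.** Theorem 3.3(c) is a Helly-type statement, close in spirit to the Helly dimension of Domokos (2007). Given our reduction, the chain bound of Lichter et al. (2019) would yield $\rho_k(n)\le2n$. Whiston's (2000) bound of $n-1$ on independent subsets of the symmetric group would yield $\rho_\infty(n)\le n$. Both are off by a factor of two. We take from Lichter et al. the idea of tracking a potential on the decomposition of a matrix algebra. Our potential also exploits closure under entrywise products.

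**Combinatorial tools.** Lemma A.2 is the classical bound on null designs (Frankl and Pach, 1983). Our parity gadgets descend from Cai et al. (1992), and four-node gadgets of the kind we use are analyzed by Fuhlbrück et al. (2019). The closure argument in Appendix A.3 adapts a standard method for pairwise independent constraints; see Benabbas et al. (2012).

## 5. Synthetic Tasks

We report no experiments. This section defines the tasks behind the lower bounds. Each uses a set $S$ of $m$ times. All unspecified attributes are zero, and isolated nodes are added to reach $n$ nodes.

**DynParity.** Let $E\subset\mathbb F_2^S$ be the set of even-weight vectors. For $a\in\mathbb F_2^S$, the graph $G^a$ has nodes $E\times\{0,1\}$. The edge $\{(x,0),(y,1)\}$ is present at time $t\in S$ when $(x+y+a)_t=1$. The task is to tell $G^0$ from $G^a$, where $a$ has odd weight.

**DynCycle.** Identify $S$ with $\mathbb Z_m$, where $m\ge2$. The graph $G^a$ has nodes $\mathbb Z_m\times\mathbb F_2$. At time $i$ it has the two edges $\{(i,b),(i+1,b+a_i)\}$. Again we compare $a=0$ with an odd-weight $a$.

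**DynRelay.** Let $S=\{t_1<\dots<t_m\}$ and take nodes $[m]\times\mathbb F_2$. At time $t_1$, node $(1,0)$ has attribute 1. At time $t_i$ with $i\ge2$, the edges are $\{(i-1,b),(i,b)\}$. The task is to tell $(m,0)$ from $(m,1)$.

**DynLadder.** Fix $2\le k<\infty$, $d\ge2$ and $\ell\ge1$, and put $b=2^d-1$. We first build a hypergraph on variables $s_0,\dots,s_N$ and $w_1,\dots,w_N$. The $w_i$ are called *wires*.

Start with the *rungs* $R_i=\{s_{i-1},w_i,s_i\}$. Then add *bundles* as hyperedges for as long as possible. A bundle is a set of $b$ wires, each in fewer than $\ell$ earlier bundles, at pairwise distance greater than $2k+2$ in the current hypergraph.

The nodes are grouped into *boxes*. Each bundle has one box $\mathbb F_2^d$. Each rung has a left box and a right box, both copies of $\mathbb F_2^2$. Identify the variables of a hyperedge with the nonzero linear functionals on each of its boxes, and write $x(z)$ for the value of the variable $z$ at the node $x$.

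A *link* $(z,\Omega,\Omega')$ joins two boxes along a common variable. We use the following links.

- Along $w_i$, arrange all boxes containing $w_i$ in a path from the left box of $R_i$ to its right box.
- Along $s_i$ with $0<i<N$, join the left boxes of $R_i$ and $R_{i+1}$, and likewise their right boxes.
- Along $s_0$, join the two boxes of $R_1$. Along $s_N$, join the two boxes of $R_N$.

Each link $t=(z,\Omega,\Omega')$ is one time. At that time, $G^a$ has the edges $\{x,y\}$ with $x\in\Omega$, $y\in\Omega'$ and $x(z)+y(z)=a_t$. We compare $a=0$ with the indicator vector of the $s_N$-link.

## 6. Conclusion and Future Work

Whether node states can replace edge histories depends on which sets of snapshots are read together. The required size is logarithmic in $n$ for message passing, asymptotically $n$ for higher-order GNNs, and $n/2$ for most expressive GNNs.

Our positive results allow many passes over the data and make no claim about efficiency. Three quantities remain undetermined: the lower-order term in Theorem 3.3(b), the choice between two values for $n<96$ in Theorem 3.3(c), and the constant in Theorem 3.5.

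## A. Proofs

### A.1. Stable Colorings and the Threshold

Fix $k$. Let $\chi$ color the disjoint union of the node sets of $G$ and $G'$. Call $\chi$ *$S$-stable* if any two nodes of the same color are $\equiv_k$-equivalent in $G_S$ and $G'_S$ with $\chi$ appended to the node attributes. Stability passes to subsets of $S$.

**Lemma A.1 (Stable colorings).** *Nodes $u\in G$ and $v\in G'$ are not separated by time-and-$k$WL$[\mathcal W]$ if and only if some $\chi$ with $\chi(u)=\chi(v)$ is stable for every window.*

*Proof.* Given such a $\chi$, induction on $l$ shows that $H_l$ is constant on each color class.

Conversely, cycle through the windows, letting each stage output the $\equiv_k$-class of each node. The partition of the $2n$ nodes only gets finer, so eventually a full cycle leaves it unchanged. This partition is stable for every window, and by assumption it does not separate $u$ from $v$. ∎

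Call $(G,G',\chi)$ *critical on $S\neq\emptyset$* if $\chi$ is stable for every proper subset of $S$ but not for $S$. Define $\rho_k(n)$ as the largest $|S|$ for which a critical triple on $n$ nodes exists. The later sections show that it is finite.

*Proof of the first assertion of Theorem 3.3.* The $\equiv_k$-classes of $G_{[T]}$ and $G'_{[T]}$ form a coloring that is stable for every window. By Lemma A.1, $\preceq$ always holds.

Suppose $\mathcal W$ is $\rho_k(n)$-covering and $\chi$ is stable for every window. If $\chi$ were not $[T]$-stable, the triple would be critical on a minimal unstable set. That set has at most $\rho_k(n)$ elements, so it lies in a window, a contradiction. Hence $\chi$ is $[T]$-stable, and Lemma A.1 gives $\simeq$.

Now suppose that a set $S$ with $|S|\le\rho_k(n)$ lies in no window. Take a critical triple with $\rho_k(n)$ times and split those times into $|S|$ nonempty groups. Recode each group injectively as one snapshot, sending zero to zero, and include $\chi$ in the node attributes. Place these snapshots at the times in $S$ and leave the other times empty.

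Every window misses a group, so $\chi$ is stable for every window. Yet two nodes of the same color are inequivalent on $[T]$. Hence $\prec$ holds. ∎

### A.2. Temporal 1-WL Threshold

**Lemma A.2 (Marginals).** *Let $\mu\ne0$ be a finitely supported integer function on tuples indexed by $S$. If its marginal on every set of at most $r$ coordinates vanishes, then its positive values sum to at least $2^r$.*

*Proof.* For $r=0$, the values sum to zero, so one of them is positive. For $r\ge1$, the support has two points, and they differ in some coordinate $t$. Restricting $\mu$ to each of these two values of coordinate $t$ gives two nonzero functions with disjoint supports. Their marginals on at most $r-1$ coordinates vanish, so induction applies to both. ∎

*Proof of Theorem 3.3(a) and Theorem 3.4.*

**Sufficiency.** Suppose both aggregated degrees are at most $\Delta$, and put $r=\lfloor\log_2\Delta\rfloor+1$. We claim that if $\chi$ is 1-WL stable for all subsets of $S$ of size at most $r$, then it is $S$-stable.

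Let $x,y$ have the same color. Their node attributes agree on $S$, since $r\ge1$. Fix a color $c$. For each of $x$ and $y$, take the multiset of $S$-histories of its edges to nodes of color $c$, padded with zero histories to size $\Delta$.

On any set of at most $r$ times, each nonzero pattern occurs equally often in the two multisets, by stability. The zero pattern then does too. Since $\Delta<2^r$, Lemma A.2 applied to their difference shows that the multisets are equal. So color refinement on $S$ splits no class of $\chi$, which proves the claim.

With Lemma A.1, this gives sufficiency in Theorem 3.4, because every 1-WL GNN is a $k$-WL GNN. Taking $\Delta=n-1$ gives $\rho_1(n)\le\lceil\log_2n\rceil$.

**Necessity in Theorem 3.4.** Let $S$ lie in no window, with $m=|S|\le r$. DynParity on $S$ has degree at most $2^{m-1}\le\Delta$ and uses $2^m\le n$ nodes. Color its nodes by their side, and give each padding node its own color, shared by the two graphs.

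Suppose a window misses $t\in S$, and let $e_t$ be the unit vector at $t$. For every $c\in E$, the map
$$(x,0)\mapsto(x+c,0),\qquad(y,1)\mapsto(y+c+a+e_t,1)$$
is an isomorphism from $G^0$ to $G^a$ on that window. By choosing $c$, any node can be sent to any node on its side. So the coloring is stable for every window, even for $k=\infty$.

However, every edge of $G^0$ appears an even number of times and every edge of $G^a$ an odd number of times. One layer of time-then-1WL detects this.

**Necessity in Theorem 3.3(a).** Let $m=\lceil\log_2n\rceil$, so that $2^{m-1}\le n-1$. List the even-weight vectors of $\mathbb F_2^m$ as $x_1,\dots,x_{2^{m-1}}$. On the nodes $\mathbb Z_n$, give the arc $i\to i+j$ the history $x_j$ in $G$ and $x_j+e_1$ in $G'$.

The even-weight and odd-weight vectors have the same multiset of restrictions to every proper subset of coordinates. Hence the constant coloring gives a critical triple. ∎

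### A.3. Linear Lower Bounds

In both constructions, each padding node gets its own color.

**The bound $\rho_k(n)\ge\lfloor n/2\rfloor$ for $2\le k\le\infty$.** For $n\le3$, compare a single edge with no edge. Otherwise take DynCycle with $m=\lfloor n/2\rfloor$, and color $(i,b)$ by $i$.

If time $j$ is omitted, the equations $c_i+c_{i+1}=a_i$ for $i\ne j$ have a solution with any one $c_i$ prescribed. The maps $(i,b)\mapsto(i,b+c_i)$ then show stability.

When all times are present, the cycle nodes form components of size $m$ in $G^0$ and of size $2m$ in $G^a$. The logic $C^3$ can count the nodes within a given distance, so the triple is critical. ∎

**The bound $\rho_k(n)\ge(1-o(1))n$ for fixed $2\le k<\infty$.**

**Roadmap.** Color DynLadder by boxes. We count its snapshots, show that it is unstable on the full set of times, and give Duplicator a winning strategy when any one time is omitted.

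**Counting.** Balls of radius $2k+2$ in the hypergraph have size at most some $\beta=\beta(k,d,\ell)$. When no further bundle can be added, fewer than $b\beta$ wires lie in fewer than $\ell$ bundles, since otherwise we could choose a bundle greedily.

There are thus at least $\ell(N-b\beta)$ links and at most $N(8+\ell(1+1/b))$ nodes. Take $N=\lfloor n/(8+\ell(1+1/b))\rfloor$. Once the triple is shown to be critical, we get
$$\liminf_{n\to\infty}\frac{\rho_k(n)}n\ge\frac{\ell}{8+\ell(1+1/b)}.$$
The right side tends to 1 as $d,\ell\to\infty$.

**Instability.** Let $x$ and $y$ range over the left and right boxes of $R_i$. We define relations by $C^3$ formulas that are the same in both graphs.

The relation $x(w_i)=y(w_i)$ is the composition of the links along $w_i$. The relation $x(s_{i-1})=y(s_{i-1})$ is a link when $i=1$. For $i>1$ it is obtained inductively, by composing the corresponding relation on $R_{i-1}$ with two links. Since $x(s_i)=x(s_{i-1})+x(w_i)$, a Boolean combination of these two relations defines $x(s_i)=y(s_i)$.

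For $i=N$, this relation equals the $s_N$-link in $G^0$ and is disjoint from it in $G^a$. So a $C^3$ sentence separates the graphs.

**Offsets.** Omit a link $t$. We choose bits $\sigma(\Omega,z)$, one for each box and each of its variables, with two properties:

- they have even sum on each rung box;
- $\sigma(\Omega,z)+\sigma(\Omega',z)=a_{t'}$ for every link $t'=(z,\Omega,\Omega')\ne t$.

In the following choices, all bits not mentioned are 0.

- If $t$ is the $s_N$-link, set no bit.
- If $t$ is an $s_i$-link with $i<N$, set both $s$-bits in each of $R_{i+1},\dots,R_N$ on the side of $t$. For $i=0$, use the right side.
- If $t$ is a $w_i$-link, set both $s$-bits in the right boxes of $R_{i+1},\dots,R_N$. Set the $s_i$-bit in the right box of $R_i$. Set the $w_i$-bit in every box of the path after $t$, up to and including the right box of $R_i$.

Say that an assignment $\xi$ of bits to variables *satisfies* a hyperedge if each of its boxes $\Omega$ contains a vector $\tau_\Omega$ with
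$$\tau_\Omega(z)=\xi(z)+\sigma(\Omega,z)\quad\text{for all variables } z \text{ of the hyperedge}.$$
The vector $\tau_\Omega$ is then unique. The two boxes of a rung impose the same condition, because their offsets have even sum. Distinct nonzero functionals over $\mathbb F_2$ are linearly independent, so a hyperedge can be satisfied with any two of its variables prescribed.

Suppose $\xi$ satisfies the hyperedges at both ends of a link $t'=(z,\Omega,\Omega')\ne t$. Then $\tau_\Omega(z)+\tau_{\Omega'}(z)=a_{t'}$. Translating the two boxes by $\tau_\Omega$ and $\tau_{\Omega'}$ therefore maps snapshot $t'$ of $G^0$ onto that of $G^a$.

**Closures.** By construction, any $2k+2$ hyperedges form a forest. Call a set $C$ of hyperedges *closed* if every hyperedge outside $C$ has at most one variable in $\bigcup C$. Intersections of closed sets are closed, so every set $P$ has a closure $\mathrm{cl}(P)$, which is monotone in $P$.

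If $|P|\le k+1$, then $|\mathrm{cl}(P)|\le2k+1$. Indeed, the closure is formed by repeatedly adding a hyperedge with at least two covered variables. Within a forest, each addition lowers the number of components, so $k+1$ additions are impossible.

Let $C$ be closed and let $C'\supseteq C$ be a forest. Then every assignment satisfying $C$ extends to one satisfying $C'$. To see this, order $C'\setminus C$ so that each hyperedge shares at most one variable with its predecessors. It also has at most one variable in $\bigcup C$. So at most two of its variables are prescribed when its turn comes.

**Duplicator's strategy.** Let $P$ be the set of hyperedges whose boxes carry pebbles. Duplicator maintains an assignment satisfying $\mathrm{cl}(P)$ such that each pebble pair in a box $\Omega$ has the form $(x,x+\tau_\Omega)$. A single hyperedge is closed, so any two nodes of one box form a valid start.

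When a pair is lifted, she restricts the assignment to the closure of the remaining hyperedges. For each box $\Omega$ separately, she extends it to the closure obtained by adding the hyperedge of $\Omega$. This yields a translation $\tau_\Omega$. Her bijection applies these translations and fixes the padding nodes. When Spoiler chooses a box, she keeps the corresponding extension.

The pebbles always form a partial isomorphism on the times other than $t$. Hence the triple is critical. ∎

### A.4. Intersections of Coherent Algebras

We recall standard notions (Chen and Ponomarenko, 2019). A *coherent algebra* on $V$ is a space of complex $V\times V$ matrices that contains the identity and the all-ones matrix. It must be closed under matrix product, entrywise product and conjugate transpose.

Such an algebra is spanned by the 0/1 matrices of a partition of $V\times V$ into *basic relations*. The diagonal ones partition $V$ into *fibers*. Each basic relation lies in a product of two fibers, where it has constant row sums and constant column sums. The algebra is *Schurian* if it consists of all matrices commuting with some permutation group. Its fibers are then the orbits of that group.

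**Proposition A.3 (Irredundant intersections).** *Let $\mathcal A$ be a coherent algebra on $n$ points. Let $\mathcal B_1,\dots,\mathcal B_s$ be coherent subalgebras with the same fibers as $\mathcal A$. Suppose that $\mathcal D=\mathcal A\cap\bigcap_j\mathcal B_j$ changes when any $\mathcal B_j$ is omitted. Then:*

*(a) $s\le n-1$.*

*(b) If all the algebras are Schurian, then $s\le n/2$.*

*(c) If they are Schurian and some matrix of $\mathcal D$ is nonconstant on $\Omega\times\Omega'$ for distinct fibers $\Omega,\Omega'$, then $s\le n/2-2$.*

*(d) If there is only one fiber and $n\ge96$, then $s\le n/2-1$.*

*Proof.* **Roadmap.** Start with $\mathcal M=\mathcal A$. A *step* replaces $\mathcal M$ by some $\mathcal M\cap\mathcal B_j$. Reaching $\mathcal D$ takes at least $s$ steps, so it suffices to reach it quickly. For (a)–(c), we first deal with the irreducible subspaces of dimension at least two, and then with those of dimension one. Part (d) has a separate argument.

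**Modules.** Regard $\mathbb C^V$ as a module over the commutant of $\mathcal M$. It is semisimple, with endomorphism algebra $\mathcal M$. Its submodules, which we call *$\mathcal M$-spaces*, are the subspaces whose orthogonal projections lie in $\mathcal M$. If $\mathcal M'\subseteq\mathcal M$, then $\mathcal M'$-spaces are $\mathcal M$-spaces, and $\mathcal M'$-isomorphic spaces are $\mathcal M$-isomorphic.

A *line* is a one-dimensional $\mathcal M$-space inside $\mathbb C^\Omega$ for a fiber $\Omega$. We need two standard facts.

*(i) An irreducible $\mathcal M$-space of dimension $w$ has multiplicity $e\le w$ in $\mathbb C^\Omega$.*

A matrix of $\mathcal M$ supported on $\Omega\times\Omega$ is determined by any one of its columns in $\Omega$. The endomorphisms of the isotypic component form a space of dimension $e^2$. Their columns lie in that component, which has dimension $ew$. Hence $e^2\le ew$.

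*(ii) The lines in $\mathbb C^\Omega$ form a finite abelian group $\Lambda_\Omega(\mathcal M)$ under entrywise product.*

If $f$ spans a line, then $ff^*\in\mathcal M$ has constant diagonal on $\Omega$, so $f$ has no zero there. The entrywise product of $ff^*$ and $gg^*$ is $(fg)(fg)^*$, which gives closure under products. By (i), distinct lines are nonisomorphic, so there are finitely many. The identity is the constant line.

**The potential.** Put $h_\Omega(\mathcal M)=|\Lambda_\Omega(\mathcal M)|$. Let $c_\Omega(\mathcal M)$ count the summands of dimension at least two in a decomposition of $\mathbb C^\Omega$ into irreducibles. Define
$$\phi_\Omega(\mathcal M)=c_\Omega(\mathcal M)+\lfloor h_\Omega(\mathcal M)/2\rfloor,\qquad\phi=\sum_\Omega\phi_\Omega.$$

*(iii) If $\mathcal M'\subseteq\mathcal M$, then $\phi_\Omega(\mathcal M')\le\phi_\Omega(\mathcal M)$. The inequality is strict if some irreducible $\mathcal M'$-space in $\mathbb C^\Omega$ is, over $\mathcal M$, neither irreducible nor a sum of two lines.*

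Give lines weight $1/2$ and other irreducibles weight 1. An irreducible $\mathcal M'$-space weighs at most as much as its $\mathcal M$-summands together, and strictly less in the stated case. This proves the claim for $c_\Omega+h_\Omega/2$.

Rounding down subtracts $1/2$ exactly when $h_\Omega$ is odd. By (ii), $h_\Omega(\mathcal M')$ divides $h_\Omega(\mathcal M)$. So rounding subtracts at least as much for $\mathcal M'$ as for $\mathcal M$, and (iii) follows.

Now fix an orthogonal decomposition of each $\mathbb C^\Omega$ into irreducible $\mathcal D$-spaces. Let $U_1,\dots,U_r$ be all the summands that are not lines. Let $e_i$ be the least multiplicity in $U_i$ of an irreducible $\mathcal A$-space occurring in it. Put
$$\kappa_i=\max(1,\lfloor\log_2e_i\rfloor),\qquad\eta=\sum_\Omega\lfloor h_\Omega(\mathcal D)/2\rfloor.$$
Thus $\phi(\mathcal D)=r+\eta$. If $\omega$ is the number of fibers with $h_\Omega(\mathcal A)$ odd, then
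$$\phi(\mathcal A)+\sum_i(\kappa_i-1)\le\frac{n-\omega}2.\tag{1}$$
Indeed, $(n-\omega)/2-\phi(\mathcal A)$ is the sum of $\tfrac12\dim Z-1$ over the irreducible $\mathcal A$-summands $Z$ that are not lines. If $\kappa_i>1$, then by (i) the space $U_i$ contains $e_i$ summands of dimension at least $e_i\ge4$. These contribute at least $e_i\ge\kappa_i-1$.

**Making one summand irreducible.** While we work on $U=U_i\subseteq\mathbb C^\Omega$, call a step *paid* if it lowers $\phi_\Omega$, and *free* otherwise. Call $U$ *ripe* if some irreducible $\mathcal M$-space of dimension at least two has multiplicity one in $U$.

As $\mathcal M$ shrinks, ripeness persists and the least multiplicity in $U$ does not increase. This is because a new irreducible that contains an old one has no greater multiplicity than the old one.

*Claim. From any $\mathcal M$, the space $U$ can be made irreducible with at most $\kappa_i$ free steps, and with none if $U$ is ripe.*

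While $U$ is reducible, choose an irreducible $Z\subset U$ of least multiplicity $e$. Among these, prefer one of dimension at least two. Since $Z$ is not a $\mathcal D$-space, some step gives an algebra $\mathcal M'$ for which it is not an $\mathcal M'$-space.

Consider the isomorphism types of irreducible $\mathcal M'$-spaces in $U$ that contain a copy of $Z$. Their multiplicities sum to at most $e$. Suppose there were only one such type and it were irreducible over $\mathcal M$. Then the $Z$-isotypic component of $U$ would be an $\mathcal M'$-space with the same $e^2$-dimensional endomorphism algebra over $\mathcal M$ and $\mathcal M'$. This would make $Z$ an $\mathcal M'$-space.

So one of two things happens.

- There are at least two such types. Then the least multiplicity at least halves. This occurs at most $\lfloor\log_2e_i\rfloor$ times.
- There is one such type, and it is reducible over $\mathcal M$. By (iii), the step is paid unless the type is a sum of two lines. In that case $Z$ is a line, so $e=e_i=1$ by (i), and $U$ becomes ripe.

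Once $U$ is ripe, we have $e=1$ and $\dim Z\ge2$, so all further steps are paid. The claim follows.

**Phase 1.** Process $U_1,\dots,U_r$ in any order. We maintain that the processed spaces are irreducible over $\mathcal M$, and that two of them are $\mathcal M$-isomorphic only if they are $\mathcal D$-isomorphic.

- If $U_i$ is $\mathcal D$-isomorphic to an earlier space, no step is needed.
- Otherwise, suppose it is $\mathcal M$-isomorphic to an earlier space. The isomorphism is unique up to a scalar and does not lie in $\mathcal D$, so one step removes it. This separates $U_i$ from that whole isomorphism class.
- In the remaining case, apply the claim. Nonisomorphic spaces stay nonisomorphic.

There are at most $\phi(\mathcal A)-\phi(\mathcal D)$ paid steps and at most $\sum_i\kappa_i$ free steps. By (1),
$$\#\{\text{steps in Phase 1}\}\le\frac{n-\omega}2-\eta.\tag{2}$$

**Phase 2.** All the fixed summands are now irreducible over $\mathcal M$. So $\dim\mathcal M$ is the sum of the squared sizes of their isomorphism classes. Take steps that shrink $\mathcal M$ until $\mathcal D$ is reached. Each of them must split an isomorphism class of lines. The constant lines always form a class of their own, by (i) and the all-ones blocks of $\mathcal D$.

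**Part (a).** Phase 2 takes at most $\sum_\Omega(h_\Omega(\mathcal D)-1)$ steps. Together with (2), this gives
$$s\le\frac n2+\sum_\Omega\frac{h_\Omega(\mathcal D)-1}2<n.$$

**Part (b).** Here $\mathcal M$ is the centralizer algebra of a permutation group $\Gamma$, and a step enlarges $\Gamma$. Each line affords a character of $\Gamma$. Multiplying these characters defines a homomorphism
$$\Lambda=\prod_\Omega\Lambda_\Omega(\mathcal D)\longrightarrow\mathrm{Hom}(\Gamma,\mathbb C^\times).$$
Let $K$ be its kernel. Two lines $f,g$ are isomorphic exactly when $fg^{-1}\in K$. So every step of Phase 2 strictly shrinks $K$.

The number of prime factors of $|\Lambda|$, counted with multiplicity, is at most $\sum_\Omega\lfloor\log_2h_\Omega(\mathcal D)\rfloor\le\eta$. Phase 2 therefore takes at most $\eta$ steps, and (2) gives $s\le n/2$.

For use in (c), we note two savings in this count. If $\Lambda\ne1$, then $K\ne\Lambda$ from the start, because $\Gamma$ is transitive on each fiber. This saves one step. If two distinct nonconstant lines are $\mathcal D$-isomorphic, then also $K\ne1$ at the end, which saves a second step.

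**Part (c).** We must save two units in the count for (b). By hypothesis, some nonconstant summands $U\subseteq\mathbb C^\Omega$ and $U'\subseteq\mathbb C^{\Omega'}$ are $\mathcal D$-isomorphic. If they are lines, we are done.

Otherwise process $U$ first. Then $U'$ needs no step, which saves one unit. If $\Lambda\ne1$, Phase 2 saves another. So assume $\Lambda=1$. There are four cases.

1. *$U$ is irreducible over $\mathcal A$.* Then $U$ needs no step either.

2. *$U$ is reducible over $\mathcal A$ but is not a sum of two lines.* When $U$ becomes irreducible, so does $U'$. By (iii), $\phi_{\Omega'}$ has then dropped, although no step has been charged to $\Omega'$. This saves a paid step.

3. *$U$ is a sum of two $\mathcal A$-lines, and $h_\Omega(\mathcal A)=h_{\Omega'}(\mathcal A)=3$.* Then $\omega\ge2$ in (2).

4. *$U$ is a sum of two $\mathcal A$-lines, and one of these two numbers exceeds 3.* By symmetry, assume $h_\Omega(\mathcal A)>3$. Then $\mathbb C^\Omega$ has a nonconstant $\mathcal A$-line outside $U$.

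   We claim that some $\Lambda_\Omega(\mathcal B_j)$ omits both a line in $U$ and a line $g$ outside $U$. Otherwise choose one that omits a line in $U$ and another that omits a line outside $U$; both exist because $\Lambda=1$. These two proper subgroups would cover $\Lambda_\Omega(\mathcal A)$, which is impossible.

   Take the step with this $\mathcal B_j$ first. It makes $U$ irreducible, within the allowance for $U$. By (i), the line $g$ lies in a single summand $U''\ne U$, and $U''$ is not isomorphic to $U$. Since $g$ has multiplicity one and is no longer a line, $U''$ is now ripe. Process $U''$ second. It needs no free step.

Each case saves a second unit, so $s\le n/2-2$.

**Part (d).** With one fiber, each basic relation has a *valency*, its common row and column sum. The relations of valency one form a group of order at most $n$. By Lagrange's theorem, at most $\lfloor\log_2n\rfloor$ steps reduce this group to that of $\mathcal D$. Take those steps first. From any algebra $\mathcal M$, we can finish in at most $\dim\mathcal M-\dim\mathcal D$ further steps.

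Suppose all valencies of $\mathcal D$ are at most 4. Then only its relations of valency 4 can split in $\mathcal M$, each into two parts. So at most $n/4$ further steps are needed.

Otherwise, choose a basic relation of $\mathcal D$ of valency at least 5, and a basic relation of $\mathcal M$ inside it. As long as the inclusion is proper, a step merges the smaller relation with another one of valency at least 2. After at most two steps, $\mathcal M$ has a basic relation of valency at least 5.

Now the relations of $\mathcal M$ with valency at most 2 have total valency at most $n/2$. If not, then for every pair $(x,y)$ some $z$ would have both $(x,z)$ and $(z,y)$ in such relations. Every basic relation would then lie in a composition of two of them, and would have valency at most 4.

Hence $\mathcal M$ has at most $n/4+n/6=5n/12$ basic relations of valency at least 2, while $\mathcal D$ has at least one. In both cases,
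$$s\le\lfloor\log_2n\rfloor+1+\frac{5n}{12}\le\frac n2-1.$$
The last inequality says $\lfloor\log_2n\rfloor+2\le n/12$, which holds for $n\ge96$. ∎

### A.5. Linear Upper Bounds

Let $2\le k\le\infty$, and append a coloring $\chi$ to $G$ and $G'$. Suppose $x\in G$ and $y\in G'$ are equivalent on every proper subset of $S$ but not on $S$. Say that a snapshot *lies in* an algebra if the indicator matrices of all its attribute values do, with node attributes placed on the diagonal.

For $R\subseteq S$, define an algebra $\mathcal C(R)$ on the nodes of $G$ as follows.

- For $k<\infty$, it is the smallest coherent algebra containing $\chi$ and the snapshots in $R$. It is spanned by the stable 2-WL classes of pairs, so each of its 0/1 matrices is $C^3$-definable in $(G_R,\chi)$ (Cai et al., 1992; Chen and Ponomarenko, 2019).
- For $k=\infty$, it is the centralizer algebra of $\mathrm{Aut}(G_R,\chi)$.

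Fix $t\in S$. Put $\mathcal A=\mathcal C(S\setminus\{t\})$, and $\mathcal B_j=\mathcal C(S\setminus\{t,j\})$ for $j\in S\setminus\{t\}$.

**Lemma A.4 (Irredundancy).** *Snapshot $j$ lies in $\mathcal A$ and in every $\mathcal B_i$ with $i\ne j$, but not in $\mathcal B_j$.*

*Proof.* Only the last assertion needs an argument.

Let $k<\infty$, and suppose snapshot $j$ lies in $\mathcal B_j$. Then $C^3$ formulas over the times $S\setminus\{t,j\}$ define it in $G$. The correctness of these definitions is a $C^3$ sentence over $S\setminus\{t\}$, so they are also correct in $G'$. Substituting them turns every $C^{k+1}$ formula over $S$ into one over $S\setminus\{j\}$ that is equivalent to it in both graphs. Hence $x$ and $y$ are equivalent on $S$, a contradiction.

Let $k=\infty$. For each $i\in S$, choose an isomorphism $g_i$ on $S\setminus\{i\}$ that sends $x$ to $y$. It cannot respect snapshot $i$. Then $g_t^{-1}g_j$ is an automorphism on $S\setminus\{t,j\}$ that does not preserve snapshot $j$. ∎

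*Proof of the upper bounds in Theorem 3.3(b) and (c).* Take a triple that is critical on $S$, and put $m=|S|$. Two nodes $x,y$ of the same color are inequivalent on $S$. We may assume $x\in G$ and $y\in G'$, replacing one graph by a copy of the other if necessary.

Stability on proper subsets shows that the fibers of $\mathcal A$ and of every $\mathcal B_j$ are exactly the color classes in $G$. By Lemma A.4, Proposition A.3 applies with $s=m-1$. Part (a) gives $m\le n$. For $k=\infty$, part (b) gives $m\le\lfloor n/2\rfloor+1$.

It remains to prove $m\le n/2$ when $k=\infty$ and $n\ge96$. We may assume $m\ge2$.

Suppose some snapshot $j$ of $G$ is nonconstant on $\Omega\times\Omega'$ for distinct color classes. Choose $t\ne j$. The $m-2$ algebras $\mathcal B_i$ with $i\ne j,t$ form an irredundant family, and snapshot $j$ lies in their intersection. Part (c) gives $m-2\le n/2-2$.

Otherwise every snapshot of $G$ is constant between distinct classes. By stability on singletons, the same holds in $G'$, with the same constants. Isomorphisms can therefore be chosen independently on each color class. So the restriction to some class is unstable on $S$, while it remains stable on proper subsets.

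This restriction is a critical triple with one color and $q\le n$ nodes. If $q\ge96$, part (d) gives $m\le q/2$. If $q\le95$, part (b) gives $m\le48\le n/2$. ∎

### A.6. Graph-then-time Expressivity

*Proof of Theorem 3.5.* The family $k$WL-then-time$[\mathcal W]$ separates two nodes exactly when they are inequivalent on some window.

Let $S$ lie in no window, with $|S|=m\le n/2$, and take DynRelay on $S$. If a window misses $t_j$, then swapping $(i,0)$ and $(i,1)$ for all $i\ge j$ is an automorphism on that window. So GNN$^+$-then-time$[\mathcal W]$ cannot separate $(m,0)$ from $(m,1)$. In contrast, the time-and-1WL recurrence
$$H_{v,t}=X_{v,t}+H_{v,t-1}+\sum_{u:\,A_{v,u,t}\ne0}H_{u,t-1}$$
ends with a positive value at $(m,0)$ and with zero at $(m,1)$.

For the second assertion, let $k\ge2$ and suppose two nodes are inequivalent on $[T]$. Choose a minimal set $S$ on which they are inequivalent. By Lemma A.4 with constant $\chi$, intersecting $\mathcal A$ with the $\mathcal B_j$ one at a time gives a strict chain of $|S|$ coherent algebras.

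Coherent algebras are semisimple. A strict chain of semisimple subalgebras of $\mathbb C^{n\times n}$ has at most $2n$ members (Lichter et al., 2019, Theorem 5). Hence $|S|\le2n$, so $S$ lies in a window, and that window separates the two nodes. The reverse inclusion holds because equivalence on $[T]$ implies equivalence on every window. ∎
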